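# How Temperature and Depth Limit the Rank of Contrastive Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian (2022) proved that a deep linear network trained with a contrastive energy collapses to a rank-1 PCA solution, provided that the pairwise importance $\alpha$ is frozen and an eigenvalue condition holds. We treat losses such as InfoNCE, in which $\alpha$ reacts to the network. Let $L\ge2$ be the depth, $\tau$ the temperature and $R$ the diameter of the data. We show that the rank $r$ of every local minimum with positive energy satisfies
$$\tfrac{L-1}{L}(r-1)r^L\le \kappa R^2/\tau,$$
where $\kappa$ measures the strength of the augmentation. The bound does not involve the widths, the input dimension or the batch size. It is sharp up to an absolute constant in all parameters, and without augmentation its leading constant is asymptotically exact. We also prove the PCA theorem for InfoNCE itself above an explicit temperature, with the eigenvalue condition replaced by one that is necessary. Finally, for ReLU networks of any depth on arbitrary data, we bound the output rank by order $\tau^{-1/2}$. Two ReLU layers attain this order, whereas two linear layers are limited to $\tau^{-1/3}$.

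## 1 Introduction

Representations obtained by contrastive learning (CL) often occupy far fewer dimensions than the network offers (Jing et al., 2022). Tian (2022) explained an extreme form of this by splitting CL into two players. One chooses weights $\alpha$ on sample pairs, and the other increases an energy $\mathcal E_\alpha$. His Theorem 3 concerns fixed $\alpha$ and linear layers of unit Frobenius norm. It says that each local maximum of $\mathcal E_\alpha$ satisfying an eigenvalue condition is global, has rank 1, and extracts a leading principal component.

In InfoNCE, however, $\alpha$ moves toward the pairs that the network fails to separate, and this opposes collapse. Tian left open what happens in that case. He also asked for a ReLU analysis that does not need one-hot data.

In this paper, we determine how much rank the response of $\alpha$ can sustain. For linear networks the answer is of order $(R^2/\tau)^{1/(L+1)}$ (Theorems 1 and 2). In particular, without augmentation, the depth that forces rank 1 on all data is $\log_2(R^2/\tau)+O(1)$. Frozen $\alpha$ is the endpoint $\tau=\infty$.

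We then ask when local minima are global. This holds when the temperature is large relative to the inverse eigengap (Theorem 3), and it can fail at low temperature (Theorem 2).

Lastly, we turn to ReLU networks, with no data model. With fixed $\alpha$, their output still has rank 1. With adaptive $\alpha$, the exponent $1/(L+1)$ is replaced by $1/2$, which is optimal for two layers (Theorems 4 and 5).

## 2 Related Work

**Collapse in contrastive learning.** Our setting is that of Tian (2022), who extended the two-layer analysis of Jing et al. (2022). Tian (2023) studies one- and two-layer nonlinear networks, still treating $\alpha$ as independent of the weights. There the top layer has rank 1 if the hidden covariance has a unique leading eigenvector. Ziyin et al. (2023) solve a quartic expansion of InfoNCE for one linear layer and Gaussian data. Manna et al. (2026) report that rank is lost mainly in the last layer. We work with the exact loss on an arbitrary finite batch.

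**Low-rank bias of depth.** Layerwise Frobenius norms induce a Schatten-$2/L$ quasi-norm on the product (Dai et al., 2021), which allows local minima of different ranks (Wang and Jacot, 2023). Chen et al. (2010) used optimality conditions to bound the nonzero entries of $\ell_p$-regularized solutions from below, and Lu and Zhang (2014) did so for singular values. In supervised unconstrained-feature models, depth can make the simplex solution globally suboptimal while it remains locally stable (Súkeník et al., 2024; Garrod and Keating, 2024; Garrod et al., 2026). Our Theorem 2(a) is a contrastive counterpart of this phenomenon. For ReLU networks, Timor et al. (2023) and Jacot (2023) obtain approximately low rank for global minimizers at large depth. Our bounds concern the exact rank of local minima at each finite depth.

**Techniques.** Balancedness of adjacent layers is well known (Arora et al., 2018; Du et al., 2018). Summing a second variation over a family of test directions is also a classical device (Simons, 1968). Our contribution is the choice of directions and weights that yields sharp bounds, together with the matching examples.

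## 3 Contrastive Losses with Adaptive Pairwise Importance

**Notation.** A batch consists of samples $x_1,\dots,x_N$ and augmented views $x_1',\dots,x_N'$, with $\|x_i-x_j\|\le R$ and $\|x_i-x_i'\|\le R$. The outputs are $z_i$ and $z_i'$. For $i\ne j$, the *margin* is
$$c_{ij}=\tfrac12\|z_i-z_j\|^2-\tfrac12\|z_i-z_i'\|^2 .$$
The network has $L\ge2$ layers $W_l\in\mathbb R^{n_l\times n_{l-1}}$, and we put $q=(L-1)/L$. As in Tian's theorem, the weights range over
$$\Theta=\{\theta=(W_1,\dots,W_L):\ \|W_l\|_F=1\text{ for all }l\},$$
and the outputs are not normalized further. We minimize $\mathcal L(\theta)=\ell(c)$ on $\Theta$.

### 3.1 A family of losses

**Definition 1 (Tempered loss).** Let $\tau\in(0,\infty]$. A $C^2$ function $\ell$ is *$\tau$-tempered* if, everywhere,
$$\alpha_{ij}:=-\partial\ell/\partial c_{ij}\ge0,\qquad \nabla^2\ell\preceq\tau^{-1}\operatorname{diag}(\alpha).$$
Its *energy* at $\theta$ is $\mathcal E=\sum_{i\ne j}\alpha_{ij}c_{ij}$.

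Every loss $\sum_i\phi(\sum_{j\neq i}\psi(-c_{ij}))$ with increasing $C^2$ functions satisfying $\phi''\le0$ and $\psi''\le\psi'/\tau$ is $\tau$-tempered. Fixed $\alpha$ corresponds to $\ell=-\sum\alpha_{ij}c_{ij}$ and $\tau=\infty$. Our main example is InfoNCE with parameter $\epsilon\ge0$:
$$\ell(c)=\frac\tau N\sum_i\log\Big(\epsilon+\sum_{j\ne i}e^{-c_{ij}/\tau}\Big).$$
It is convex, and it has $\alpha_{ij}>0$ and $\sum\alpha_{ij}\le1$.

The condition $\mathcal E>0$ says that scaling up the outputs lowers the loss to first order, so the norm constraint is binding. For InfoNCE without augmentation ($x_i'=x_i$), it holds unless all outputs coincide.

### 3.2 The strength of the augmentation

For the activations $f$ of any layer, put
$$P_f=\sum\alpha_{ij}(f_i-f_j)(f_i-f_j)^\top,\qquad Q_f=\sum\alpha_{ij}(f_i-f_i')(f_i-f_i')^\top,$$
and $G_f=\frac12(P_f-Q_f)$. Thus $2G_x$ is Tian's contrastive covariance $X_\alpha$.

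**Definition 2.** Let $\rho\ge0$ be the least number with $Q_f\preceq\rho^2P_f$. We set $\kappa(f)=\frac{1+\rho}{1-\rho}$ if such a $\rho<1$ exists, and $\kappa(f)=\infty$ otherwise.

These quantities are evaluated at the point $\theta$ under study. Without augmentation, $\kappa=1$. The next lemma holds for both linear and ReLU networks. All proofs are in the appendix.

**Lemma 1.** If $\theta$ is critical with respect to $W_L$ and $\mathcal E>0$, then $\kappa(z)<\infty$, and the differences $z_i-z_j$ span the range of $W_L$.

## 4 Representation Learning in Deep Linear CL Obeys a Rank Law

Let $z=Wx$ with $W=W_L\cdots W_1$, and write $W_{>l}=W_L\cdots W_{l+1}$. A *second-order point* is a critical point of $\mathcal L$ on $\Theta$ with positive semidefinite Hessian. Every local minimum is one.

### 4.1 The rank law

First-order conditions already give a PCA-like structure.

**Lemma 2 (Critical points).** At a critical point with $\mathcal E>0$ and $\operatorname{rank}W=r$, we have
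$$W_l=V_lS^{1/2}V_{l-1}^\top,\qquad G_xV_0=\mathcal E\,V_0S^{1-L}.$$
Here each $V_l$ has $r$ orthonormal columns, and $S=\operatorname{diag}(s_1,\dots,s_r)\succ0$ has trace 1.

The network therefore selects $r$ eigenvectors of its own contrastive covariance. Our main result bounds their number.

**Theorem 1 (Rank law).** For any batch, any widths and any $\tau$-tempered loss, the rank $r$ of $W$ at a second-order point with $\mathcal E>0$ satisfies
$$q\,(r-1)\,r^L\le\frac{\kappa(z)R^2}{\tau}.$$
In particular, $r=1$ whenever $\kappa(z)R^2/\tau<2^{L-1}$.

The idea is that each pair of learned directions offers a way to gain energy by concentrating the weights. Only the response of $\alpha$ can block such a move. There are $\binom r2$ moves to block, and the total response is limited by $R^2/\tau$.

**Corollary 1 (Training).** Consider InfoNCE without augmentation, on samples that are not all equal. From almost every initialization, Riemannian gradient flow on $\Theta$ converges to a network with $q(r-1)r^L\le R^2/\tau$.

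### 4.2 The law is sharp

**Theorem 2 (Sharpness).** Consider InfoNCE.

**(a) All parameters.** Let $\epsilon\ge0$, $r\ge2$ and $0\le\rho<1$, and suppose that
$$2q(1-\rho^2)(r+1)r^L<R^2/\tau.$$
With all widths equal to $r$, some batch has a local minimum of rank $r$ with $\mathcal E>0$ and $\kappa(z)=\frac{1+\rho}{1-\rho}$. If $\rho=0$, and $L\ge3$ or $r=2$, this minimum is not global.

**(b) Exact constant.** Fix $\epsilon>0$ and $L$. Over all widths and all batches without augmentation, the largest rank of a local minimum with $\mathcal E>0$ is
$$(1+o(1))\Big(\frac{L}{L-1}\cdot\frac{R^2}{\tau}\Big)^{1/(L+1)}\qquad\text{as }R^2/\tau\to\infty.$$

**(c) Global minima.** Let $\epsilon=1$ and $n=\lfloor\frac14(R^2/\tau)^{1/(L+1)}\rfloor\ge1$. With all widths equal to $n$, there is a batch without augmentation on which every global minimum has rank greater than $n/9$.

**Remark.** Theorem 1 and part (a) locate the highest temperature that permits rank $r$ within a factor of 24, uniformly in $r$, $L$ and $\kappa$. So $\kappa$ cannot be removed from the bound. Neither can the hypothesis $\mathcal E>0$. For $\rho=1$, the example in (a) has $G_x=0$, and by convexity it is a global minimum of rank $r$ at every temperature.

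### 4.3 PCA at finite temperature

Let $G_0$ be the matrix $G_x$ computed with the importance $\alpha$ at $c=0$. For InfoNCE this importance is uniform. Let $\gamma_1\ge\gamma_2$ be the two largest eigenvalues of $G_0$.

**Theorem 3 (Deep linear CL is PCA at high temperature).** Let $\ell$ be convex and $\tau$-tempered, with $\sum\alpha_{ij}\le1$ everywhere. Put $\eta=R^4/\tau$ and assume $\gamma_1>\eta$. Then every second-order point with $W_{>1}\ne0$ has the following properties.

- There are unit vectors $v_0,\dots,v_L$ with $W_l=v_lv_{l-1}^\top$, and $\mathcal L(\theta)\le\min_\Theta\mathcal L+\eta/2$.
- If $\gamma_1-\gamma_2>\eta$ or $\tau=\infty$, then $\theta$ is a global minimum, $v_0$ is a leading eigenvector of $X_{\alpha(\theta)}$, and $2\mathcal E=\lambda_{\max}(X_{\alpha(\theta)})$.

**Remark.** Taking $\tau=\infty$ and rescaling $\alpha$ gives the conclusion of Tian's Theorem 3. That theorem requires $W_{>1}^\top W_{>1}$ to have a simple, and hence for $n_1\ge2$ positive, largest eigenvalue. We require only $W_{>1}\ne0$. This is necessary for the conclusion, and it is automatic when $L=2$.

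## 5 How the Rank Law Differs in ReLU Networks

Let $h(x)=\max(x,\sigma x)$ with $0\le\sigma\le1$, which covers ReLU and leaky ReLU. The network is
$$z=W_Lf,\qquad f=h(W_{L-1}h(\cdots h(W_1x))).$$

**Theorem 4 (Rank law for ReLU networks).** Take any batch, depth, widths and $\tau$-tempered loss. Let $\theta$ be a local minimum with $\mathcal E>0$, and let $r=\operatorname{rank}W_L$. If $r\ge2$, then
$$r\le\frac{\kappa(z)R^2}{\tau},\qquad\text{and}\qquad r^2\le\frac{2\kappa(f)R^2}{\tau}\quad\text{if }\kappa(f)<\infty .$$
In particular, for fixed $\alpha$, every local maximum of the energy with positive value has $\operatorname{rank}W_L=1$.

Tian's two-layer analysis allows the hidden weights to have rank above 1. Theorem 4 shows that this diversity does not reach the output unless $\alpha$ adapts. When $\alpha$ does adapt, the exponent $1/2$ is attained on one-hot data.

**Theorem 5 (ReLU sustains more rank).** Consider InfoNCE with $L=2$ and $\sigma=0$. Let $r\ge2$, $n=r+1$, and $x_i=x_i'=Re_i/\sqrt2$ for $1\le i\le n$. If $16n^2\le R^2/\tau$, then
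$$W_1=I_n/\sqrt n,\qquad W_2=\big(I_n-\tfrac1n\mathbf 1\mathbf 1^\top\big)/\sqrt r$$
is a local minimum with $\mathcal E>0$ and $\operatorname{rank}W_2=r$.

Thus, for two layers without augmentation, the largest rank is of order $(R^2/\tau)^{1/2}$ with ReLU and of order $(R^2/\tau)^{1/3}$ without it.

## 6 Conclusion and Future Work

Rank-1 collapse under frozen $\alpha$ is the infinite-temperature case of a sharp relation between rank, depth and temperature. ReLU changes the exponent in this relation.

**Future work.** We have shown that Theorem 4 has the right order only for $L=2$. With augmentation, $\kappa$ depends on the solution, and it would be useful to bound it for particular augmentation models. Networks with $\ell_2$-normalized outputs are not covered by our analysis.

## References

- Arora, Cohen, Hazan (2018). On the optimization of deep networks: implicit acceleration by overparameterization. ICML.
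- Bah, Rauhut, Terstiege, Westdickenberg (2022). Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*.
- Chen, Xu, Ye (2010). Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.*
- Dai, Karzand, Srebro (2021). Representation costs of linear neural networks: analysis and design. NeurIPS.
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models. NeurIPS.
- Garrod, Keating (2024). The persistence of neural collapse despite low-rank bias. arXiv:2410.23169.
- Garrod, Keating, Thrampoulidis (2026). The implicit bias of depth: from neural collapse to softmax codes. arXiv:2605.23087.
- Horn, Johnson (1991). *Topics in Matrix Analysis*. Cambridge University Press.
- Jacot (2023). Implicit bias of large depth networks: a notion of rank for nonlinear functions. arXiv:2209.15055.
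- Jing, Vincent, LeCun, Tian (2022). Understanding dimensional collapse in contrastive self-supervised learning. ICLR.
- Lu, Zhang (2014). Schatten-$p$ quasi-norm regularized matrix optimization via iterative reweighted singular value minimization. arXiv:1401.0869.
- Manna, Mandal, Pal, Bhattacharya (2026). On the role of the projector in contrastive self-supervised learning. arXiv:2609.26334.
- Simons (1968). Minimal varieties in Riemannian manifolds. *Ann. of Math.*
- Súkeník, Mondelli, Lampert (2024). Neural collapse versus low-rank bias. arXiv:2405.14468.
- Tian (2022). Understanding deep contrastive learning via coordinate-wise optimization. arXiv:2201.12680.
- Tian (2023). Understanding the role of nonlinearity in training dynamics of contrastive learning. arXiv:2206.01342.
- Timor, Vardi, Shamir (2023). Implicit regularization towards rank minimization in ReLU networks. arXiv:2201.12760.
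- Wang, Jacot (2023). Implicit bias of SGD in $L_2$-regularized linear DNNs. arXiv:2305.16038.
- Ziyin, Lubana, Ueda, Tanaka (2023). What shapes the loss landscape of self-supervised learning? arXiv:2210.00638.

## A Proofs

### A.1 Section 3

We first fix some common notation. Suppose that $z=Af$, where $(A,f)=(W,x)$ in the linear case, or $A=W_L$ and $f$ is the last hidden layer. Every layer is 1-Lipschitz, so $u_{ij}=f_i-f_j$ and $u_i'=f_i-f_i'$ have norm at most $R$. Put
$$D_{ij}=\tfrac12\big(u_{ij}u_{ij}^\top-u_i'u_i'^\top\big),\qquad M=A^\top A .$$
Then $c_{ij}=\langle D_{ij},M\rangle$, $\|D_{ij}\|_{\rm op}\le R^2/2$ and $\operatorname{tr}M\le1$.

With $f$ fixed, the loss is a function $F(M)$. Its gradient is $-G$, where $G=G_f=\sum\alpha_{ij}D_{ij}$, and $\mathcal E=\langle G,M\rangle$. By Definition 1, its Hessian form satisfies
$$H[\Delta]\le\tau^{-1}\sum\alpha_{ij}\langle D_{ij},\Delta\rangle^2. \tag{1}$$
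Suppose that the loss along a smooth curve in $\Theta$ equals $F(M(t))$, with $M(0)=M$. If the curve passes through a local minimum or a second-order point at $t=0$, then
$$H[M'(0)]\ge\langle G,M''(0)\rangle. \tag{2}$$

For InfoNCE, differentiating twice gives
$$H[\Delta]=\frac1{N\tau}\sum_i\operatorname{Var}(Y_i). \tag{3}$$
Here $Y_i$ equals $\langle D_{ij},\Delta\rangle$ with probability $N\alpha_{ij}$, and equals $0$ with the remaining probability.

**Proof of Lemma 1.** Criticality in $A=W_L$ gives $AG_f=\lambda A$. The inner product with $A$ shows that $\lambda=\mathcal E$. Hence
$$AG_f=\mathcal EA,\qquad P_z-Q_z=2\mathcal EAA^\top. \tag{4}$$
The ranges of $P_z$ and $Q_z$ lie in the range of $A$, on which $P_z-Q_z$ is positive definite. Both claims follow. ∎

### A.2 Section 4.1

**Proof of Lemma 2.** Write $W_{<l}=W_{l-1}\cdots W_1$. Criticality gives $W_{>l}^\top WGW_{<l}^\top=\lambda_lW_l$, and the inner product with $W_l$ gives $\lambda_l=\mathcal E$. Therefore, whatever the sign of $\mathcal E$,
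$$MG=\mathcal E\,W_1^\top W_1,\qquad \mathcal E\,W_lW_l^\top=\mathcal E\,W_{l+1}^\top W_{l+1}. \tag{5}$$
Take a compact singular value decomposition $W_1=V_1S^{1/2}V_0^\top$ and set $V_{l+1}=W_{l+1}V_lS^{-1/2}$. Since $\mathcal E>0$, the second identity in (5) shows inductively that $V_{l+1}$ has orthonormal columns and that $W_{l+1}=V_{l+1}S^{1/2}V_l^\top$. So $M=V_0S^LV_0^\top$, and the transpose of the first identity gives $GV_0=\mathcal EV_0S^{1-L}$. ∎

**Proof of Theorem 1.** Assume $r\ge2$. Let $v_a$ be the columns of $V_0$, and put
$$\mu_a=v_a^\top Gv_a=\mathcal Es_a^{1-L},\qquad T_{ab}=\sum\alpha_{ij}(v_a^\top D_{ij}v_b)^2.$$

*Step 1: an upper bound for each row.* The function $v_a^\top x$ is a linear functional of $z$. So Lemma 3 in Appendix B applies with $\kappa=\kappa(z)$, and Bessel's inequality gives
$$\frac1{\mu_a}\sum_{b\ne a}T_{ab}\le\frac{\kappa R^2}2. \tag{6}$$

*Step 2: a lower bound for each pair.* Fix $a\ne b$ and let $E=e_ae_b^\top+e_be_a^\top$. For small $t$, the curve
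$$W_l(t)=V_l(S+tE)^{1/2}V_{l-1}^\top$$
is smooth and lies in $\Theta$, because $\operatorname{tr}E=0$. It has $M(t)=V_0(S+tE)^LV_0^\top$.

Let $\varphi_k=\sum_{j=0}^{k-1}s_a^js_b^{k-1-j}$. Then $M'(0)=\varphi_L(v_av_b^\top+v_bv_a^\top)$, and
$$\begin{aligned}
\tfrac12\langle G,M''(0)\rangle&=\mathcal E\sum_{i+j+k=L-2}\operatorname{tr}(S^{1-L}S^iES^jES^k)\\
&=\mathcal E\sum_{j=0}^{L-2}(L-1-j)\big(s_a^{-1-j}s_b^j+s_b^{-1-j}s_a^j\big)=\frac{\mathcal E\varphi_L\varphi_{L-1}}{(s_as_b)^{L-1}}.
\end{aligned}$$
The last equality holds because $s_a^ks_b^{2L-3-k}$ has coefficient $\min(k+1,2L-2-k)$ in $\varphi_L\varphi_{L-1}$. By (1) and (2),
$$\frac{T_{ab}}\tau\ge\frac{\mathcal E\varphi_{L-1}}{2\varphi_L(s_as_b)^{L-1}}.$$

Multiply by $\mu_a^{-1}+\mu_b^{-1}=(s_a^{L-1}+s_b^{L-1})/\mathcal E$, and note that $(s_a^{L-1}+s_b^{L-1})\varphi_{L-1}=\varphi_{2L-2}$. Writing $s_a/s_b=e^{2y}$, we have $\varphi_k=(s_as_b)^{(k-1)/2}\sinh(ky)/\sinh y$, read as a limit at $y=0$. Thus
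$$\frac{T_{ab}}\tau\Big(\frac1{\mu_a}+\frac1{\mu_b}\Big)\ge\frac{\sinh((2L-2)y)}{2\sinh(Ly)}(s_as_b)^{-L/2}\ge q\,(s_as_b)^{-L/2}. \tag{7}$$
The last step uses $2L-2\ge L$ and the fact that $\sinh(x)/x$ increases with $|x|$.

*Step 3: summation.* Since $\sum s_a=1$, the geometric mean of $s_as_b$ over all pairs is at most $r^{-2}$. Sum (7) over $a<b$, and apply (6) on the left and AM–GM on the right:
$$\frac{r\kappa R^2}{2\tau}\ge q\binom r2r^L .$$
This is the claimed bound. For $r\ge2$ we have $q(r-1)r^L\ge2^{L-1}$, which gives the last statement. ∎

**Proof of Corollary 1.** We use two known facts. By Łojasiewicz's theorem, the gradient flow of an analytic function on a compact analytic manifold converges to a critical point. Moreover, the initial points whose flow converges to a critical point with a negative Hessian eigenvalue form a null set (Bah et al., 2022). So the limit is a second-order point for almost every initialization.

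Almost every initialization also has outputs that are not all equal, and hence loss below $\ell(0)$. The limit then has loss below $\ell(0)$, so its energy is positive. Apply Theorem 1 with $\kappa=1$. ∎

### A.3 Section 4.2

**Proof of Theorem 2(a).** Let $n=r+1$ and identify $\mathbb R^r$ with $\mathbf 1^\perp\subset\mathbb R^n$. Take
$$x_i=\frac R{\sqrt2}\Big(e_i-\frac{\mathbf 1}n\Big),\qquad x_i'=x_i+\rho R\frac{x_i}{\|x_i\|}.$$
At any scalar $M$, all $\alpha_{ij}$ equal some $\bar\alpha>0$. Hence $P_x=\bar\alpha nR^2I$ and $Q_x=\rho^2P_x$, so $G=\mu I$ with $\mu=\bar\alpha nR^2(1-\rho^2)/2$.

View a traceless symmetric $\Delta$ as an $n\times n$ matrix with $\Delta\mathbf 1=0$, and put $\|\Delta\|_d^2=\sum_i\Delta_{ii}^2$. Up to a term depending only on $i$, the quantity $\langle D_{ij},\Delta\rangle$ equals $\frac{R^2}4(\Delta_{jj}-2\Delta_{ij})$. The mean of $\Delta_{jj}-2\Delta_{ij}$ over $j\ne i$ is $\Delta_{ii}/r$, and
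$$\sum_{i\ne j}(\Delta_{jj}-2\Delta_{ij})^2=4\|\Delta\|_F^2+r\|\Delta\|_d^2.$$
Since $\operatorname{Var}(Y_i)\ge\min_y\sum_jN\alpha_{ij}(\langle D_{ij},\Delta\rangle-y)^2$, formula (3) gives
$$H[\Delta]\ge\frac{\bar\alpha R^4}{16\tau}\Big(4\|\Delta\|_F^2+\big(r-\tfrac1r\big)\|\Delta\|_d^2\Big). \tag{8}$$
The hypothesis says that $\bar\alpha R^4/(4\tau)>q\mu r^L$. By Lemma 5, $W_l=I/\sqrt r$ is a local minimum with $\mathcal E>0$. It has $Q_z=\rho^2P_z$.

For $\rho=0$, all its margins equal $R^2/(2r^L)$. Compare it with the rank-1 network that projects onto the unit vector proportional to $(i-\frac{n+1}2)_{i\le n}$. That network has margins
$$\frac{3R^2(i-j)^2}{r(r+1)(r+2)}.$$
If $L\ge3$ or $r=2$, then $6r^{L-1}\ge(r+1)(r+2)$. So no margin is smaller and some are larger, and the loss is strictly lower. ∎

**Proof of Theorem 2(b).** The upper bound follows from Theorem 1. For the lower bound, fix $\delta\in(0,1)$, and let $r=p-1$ with $p$ a large prime. We construct a batch of squared diameter at most $1+3\delta$ for which $W_l=I_r/\sqrt r$ is a local minimum whenever
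$$(1+\delta)\,q\,r^{L+1}\le1/\tau. \tag{9}$$
This suffices. Indeed, scaling the data by $s$ and $\tau$ by $s^2$ only rescales the loss, the ratio of consecutive primes tends to 1, and $\delta$ is arbitrary.

*The batch.* The group $\Gamma$ of invertible affine maps of $\mathbb F_p$ acts on $\mathbf 1^\perp\subset\mathbb R^p$ by permuting coordinates. It is 2-transitive, so only scalars commute with it on $\mathbf 1^\perp$. Each nonidentity element has trace $0$ or $-1$ there.

Let $K=r^6$, and draw independent uniform unit vectors $y_k,w_k\in\mathbf 1^\perp$ for $k\le K$. With probability tending to 1, the following two properties hold.

1. Any two differently indexed members of the family $\{gy_k,gw_k:g\in\Gamma,\ k\le K\}$ have inner product at most $r^{-1/3}$ in absolute value.
2. For all traceless symmetric $\Delta$, we have $\frac1K\sum_k(w_k^\top\Delta w_k)^2\ge(2-o(1))\|\Delta\|_F^2/r^2$.

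For property 1, each inner product is a 2-Lipschitz function of one of the random vectors, with conditional mean $0$ or $-1/r$. Lévy's concentration inequality on the sphere bounds each failure probability by $2e^{-\Omega(r^{1/3})}$, and there are polynomially many pairs.

For property 2, the expectation is $2\|\Delta\|_F^2/(r(r+2))$. The average of the operators $(w_kw_k^\top)\otimes(w_kw_k^\top)$ has expected squared Hilbert–Schmidt distance at most $1/K$ from its mean. By Markov's inequality, this distance is at most $r^{-5/2}$ with probability at least $1-1/r$.

Fix such vectors, and take the $N=2K|\Gamma|$ points
$$g\Big(\sqrt{\tfrac14+\delta}\;y_k\pm\tfrac12w_k\Big).$$
Each point $i$ has a partner $i^*$ at distance 1. By property 1, all other squared distances lie in $[1+\delta,1+3\delta]$ for large $r$.

*Stability.* Consider $M=r^{-L}I$. Put $\beta=r^{-L}/\tau$ and $\omega=e^{-\beta/2}/\epsilon$. By (9), $\beta\ge r/2$. Since $N$ is polynomial in $r$, we have, uniformly in $i$ and in $\tau$ satisfying (9),
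$$\omega=o(1),\qquad N\alpha_{ii^*}=(1+o(1))\omega,\qquad N\sum_{j\ne i,i^*}\alpha_{ij}=o(\omega).$$
By symmetry $G=\mu I$, and taking the trace gives $\mu=(1+o(1))\omega/(2r)$.

In (3), $Y_i$ equals $0$ with probability $1-o(1)$. Hence $\operatorname{Var}(Y_i)\ge(1-o(1))\omega\langle D_{ii^*},\Delta\rangle^2$. Applying property 2 to each $g^\top\Delta g$, we obtain for traceless $\Delta$
$$H[\Delta]\ge(1-o(1))\frac{\omega}{2\tau r^2}\|\Delta\|_F^2\ge(1+\delta-o(1))\,q\mu r^L\|\Delta\|_F^2 .$$
Lemma 5 now applies. ∎

**Proof of Theorem 2(c).** Take the grid $b\{1,\dots,2^L\}^n$ with $b^2=4\tau n^L$. Its squared diameter is at most $\tau(4n)^{L+1}\le R^2$, and its covariance is at most $\frac\tau3(4n)^LI$. Minimizing the loss amounts to maximizing
$$J=-\frac1N\sum_i\log\Big(\frac1N\sum_{j=1}^Ne^{-\|z_i-z_j\|^2/2\tau}\Big).$$
Since $\sum_{k\in\mathbb Z}e^{-2k^2}<2$, the network $W_l=I/\sqrt n$ has $J\ge n(L-1)\log2\ge nL/3$.

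Now let $W$ be a global minimum. Its rank $r$ is positive because $J>0$. Write its nonzero singular values as $s_a^{L/2}$, so that $\sum s_a\le1$ by Lemma 4. For a uniformly random sample, let $\zeta\in\mathbb R^r$ be the coordinates of $z/\sqrt\tau$ along the left singular vectors. Then $\operatorname{Var}\zeta_a\le(4ns_a)^L/3$.

Two samples with the same integer part $\lfloor\zeta\rfloor$ contribute at least $e^{-r/2}$ to the inner sum. Hence
$$J\le r/2+\sum_a\operatorname{Ent}(\lfloor\zeta_a\rfloor),$$
where Ent is Shannon entropy.

An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. This follows by adding an independent uniform variable on $[0,1]$ and comparing with a Gaussian. Also,
$$\operatorname{Var}\lfloor\zeta_a\rfloor+\tfrac1{12}\le2\operatorname{Var}\zeta_a+\tfrac7{12}\le(1+4ns_a)^L.$$
By concavity of the logarithm,
$$nL/3\le J\le2r+\tfrac{Lr}2\log(1+4n/r).$$
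So $y=n/r$ satisfies $y/3-1-\frac12\log(1+4y)\le0$. The left side is convex, negative at $0$ and positive at $9$. Hence $y<9$. ∎

### A.4 Section 4.3

**Proof of Theorem 3.** By convexity and (1), $0\le H[B]\le\eta/4$ at every base point, for every $B\succeq0$ of trace at most 1. Apply Cauchy–Schwarz for $H$ to $M$ and $vv^\top$, where $v$ is a unit vector, and integrate along the segment from $0$ to $M$. This gives
$$\|G-G_0\|_{\rm op}\le\eta/4. \tag{10}$$

*Step 1: $W\ne0$.* Suppose that $W=0$. Choose a unit vector $y$ in the row space of $W_{>1}$, so that $y^\top W_1=0$. Let $v$ be a leading unit eigenvector of $G_0$. The curve $(W_1+tyv^\top)/\sqrt{1+t^2}$ has $M'(0)=0$ and $\langle G,M''(0)\rangle=2\gamma_1\|W_{>1}y\|^2>0$. This contradicts (2).

*Step 2: $\mathcal E>0$.* By (5), $MG$ is symmetric, so $M$ and $G$ have a common orthonormal eigenbasis. From this basis choose $v$ leading for $M$ and $w$ leading for $G$, with $v=w$ if possible. Put $\mu=v^\top Gv$.

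If $v\ne w$, then $g=v^\top Mv-w^\top Mw$ lies in $(0,1]$. Multiplying $W_1$ on the right by rotations of the $(v,w)$-plane gives a curve with
$$M'(0)=g(vw^\top+wv^\top),\qquad M''(0)=2g(ww^\top-vv^\top).$$
By (1) and (2), $g^2\eta\ge2g(\lambda_{\max}(G)-\mu)$. In either case, therefore,
$$\mu\ge\lambda_{\max}(G)-\eta/2\ge\gamma_1-3\eta/4>\eta/4. \tag{11}$$
By (5), $\mathcal E\|W_1v\|^2=(v^\top Mv)\mu>0$.

*Step 3: rank 1.* Lemma 2 now applies, and $\mu=\min_a\mu_a$. Suppose that $r\ge2$. Using $T_{12}\le R^4/4$ and $s_1s_2\le\frac14$ in (7) gives $\eta/(2\mu)\ge2$, contrary to (11). So the layers have the stated form, $M=vv^\top$, and $\mathcal E=\mu$.

*Step 4: optimality.* For the matrix $\tilde M$ of any other network, convexity and (11) give
$$F(M)-F(\tilde M)\le\langle G,\tilde M-M\rangle\le\lambda_{\max}(G)-\mu\le\eta/2 .$$
If $\gamma_1-\gamma_2>\eta$, then by (10) the top eigengap of $G$ exceeds $\eta/2$. Since $\mu$ is an eigenvalue of $G$, (11) forces $\mu=\lambda_{\max}(G)$. The same is true if $\eta=0$. In both cases $\theta$ is a global minimum. ∎

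### A.5 Section 5

**Proof of Theorem 4.** We use the notation of A.1 with $A=W_L$. Let $a_k$ be the columns of $A$ and $w_k$ the rows of $W_{L-1}$. Let $\Pi=A^+A$ be the projection onto the row space of $A$.

*Step 1: balancedness.* Replace $(w_k,a_k)$ by $(e^tw_k,e^{-t}a_k)$ and renormalize both layers. This divides every margin by
$$\big(1+(e^{2t}-1)\|w_k\|^2\big)\big(1+(e^{-2t}-1)\|a_k\|^2\big).$$
The derivative of the loss at $t=0$ is $2\mathcal E(\|w_k\|^2-\|a_k\|^2)$, and it must vanish. So $\|w_k\|^2=\|a_k\|^2=:p_k$, with $\sum p_k=1$. Nodes with $p_k=0$ have $\Pi e_k=0$, and we omit them from sums.

*Step 2: deforming the output.* Let $\Xi=\Pi\Xi\Pi$ be symmetric and traceless. Put $\Delta=(A^+)^\top\Xi A^+$, so that $A^\top\Delta A=\Xi$. With $b_k=(1+t\,\Xi_{kk}/p_k)^{1/4}$, replace $w_k$ by $b_kw_k$ and $a_k$ by $(I+t\Delta)^{1/2}a_k/b_k$. Both layers then have squared norm
$$Z(t)=\sum_kp_k\sqrt{1+t\,\Xi_{kk}/p_k}=1-\frac{t^2}8\sum_k\frac{\Xi_{kk}^2}{p_k}+O(t^3).$$
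After renormalization, homogeneity of $h$ shows that the output is $(I+t\Delta)^{1/2}z/Z(t)$. The loss is therefore $F\big((M+t\Xi)/Z(t)^2\big)$. By (1) and (2),
$$\frac{\mathcal E}2\sum_k\frac{\Xi_{kk}^2}{p_k}\le\frac1\tau\sum\alpha_{ij}\langle D_{ij},\Xi\rangle^2 .$$

Sum this over an orthonormal basis of the admissible $\Xi$. For every vector $u$,
$$\sum_\Xi\langle uu^\top,\Xi\rangle^2=\big(1-\tfrac1r\big)\|\Pi u\|^4.$$
On the left, use $\sum_k\Pi_{kk}^2/p_k\ge(\operatorname{tr}\Pi)^2=r^2$. On the right, use the triangle inequality. Since $r\ge2$, we may cancel $1-\frac1r$, which leaves
$$2\mathcal Er^2\le\frac1\tau\sum\alpha_{ij}\big(\|\Pi u_{ij}\|^2+\|\Pi u_i'\|^2\big)^2. \tag{12}$$

*Step 3: the first bound.* Put $\bar P=\operatorname{tr}(\Pi P_f)$ and $\bar Q=\operatorname{tr}(\Pi Q_f)$. Since $\Pi f=A^+z$, we have $\bar Q\le\rho^2\bar P$, where $\rho$ is the value belonging to $z$. By (4), $\bar P-\bar Q=2\mathcal Er$. All vectors in (12) have norm at most $R$, so by Minkowski's inequality the sum there is at most
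$$R^2\big(\bar P^{1/2}+\bar Q^{1/2}\big)^2\le\kappa(z)R^2(\bar P-\bar Q)=2\kappa(z)R^2\mathcal Er .$$
Hence $r\le\kappa(z)R^2/\tau$. By Lemma 1, this is impossible for $\tau=\infty$, which proves the statement about fixed $\alpha$.

*Step 4: a fourth-moment bound.* From now on, $\rho<1$ and $\kappa$ are the values belonging to $f$. Let $\mu=\lambda_{\max}(G_f)$, which is at least $\mathcal E$ by (4).

Let $g_{ij}$ be the difference between the inputs to $W_{L-1}$ for samples $i$ and $j$, so $\|g_{ij}\|\le R$. As $h$ is nondecreasing and 1-Lipschitz, $\|u_{ij}\|^2\le\langle u_{ij},W_{L-1}g_{ij}\rangle$. Thus $m_4=\sum\alpha_{ij}\|u_{ij}\|^4$ satisfies
$$m_4\le\Big\|\sum\alpha_{ij}\|u_{ij}\|^2u_{ij}g_{ij}^\top\Big\|_F\le\|P_f\|_{\rm op}^{1/2}\,R\,m_4^{1/2}.$$
The first inequality uses $\|W_{L-1}\|_F=1$. The second is $\|UV^\top\|_F\le\|U\|_{\rm op}\|V\|_F$, where $U$ has columns $\sqrt{\alpha_{ij}}\,u_{ij}$ and $V$ has columns $\sqrt{\alpha_{ij}}\,\|u_{ij}\|^2g_{ij}$.

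So $m_4\le R^2\|P_f\|_{\rm op}$. In the same way, $\sum\alpha_{ij}\|u_i'\|^4\le R^2\|Q_f\|_{\rm op}$. The sum in (12) is therefore at most $R^2(1+\rho)^2\|P_f\|_{\rm op}$. Since $(1-\rho^2)P_f\preceq2G_f$, we get
$$\mathcal Er^2\le\kappa R^2\mu/\tau. \tag{13}$$

*Step 5: turning toward a stronger feature.* Suppose that $\mu>\mathcal E$, and let $\xi$ be a leading unit eigenvector of $G_f$. By (4), $A\xi=0$. Take a singular value decomposition $A=\sum_{b=1}^r\sqrt{s_b}\,y_b\xi_b^\top$. The curve $(A+ty_b\xi^\top)/\sqrt{1+t^2}$ has
$$M'(0)=\sqrt{s_b}\,(\xi_b\xi^\top+\xi\xi_b^\top),\qquad M''(0)=2(\xi\xi^\top-M).$$
By (1) and (2),
$$\frac{\mu-\mathcal E}{s_b}\le\frac2\tau\sum\alpha_{ij}(\xi_b^\top D_{ij}\xi)^2.$$
Sum over $b$, and use $\sum_b1/s_b\ge r^2$ and Lemma 3. This gives
$$(\mu-\mathcal E)r^2\le\kappa R^2\mu/\tau, \tag{14}$$
which also holds trivially when $\mu=\mathcal E$. Adding (13) and (14) gives $r^2\le2\kappa R^2/\tau$. ∎

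**Proof of Theorem 5.** By scaling, assume $R^2=2$. Then $x_i=e_i$ and $8n^2\tau\le1$. Let $C=I-\frac1n\mathbf 1\mathbf 1^\top$. At the given point, the outputs $z_i^*=Ce_i/\sqrt{nr}$ have norm $1/n$, all $\alpha_{ij}$ equal some $\bar\alpha>0$, and $G_x=\bar\alpha nC$. The energy is positive. Note that scaling up the outputs never increases the loss.

*Step 1: reduction to the outputs.* Let $\tilde{\mathcal L}(A,B)$ be the loss of the linear map $AB/\|B\|_F$. On these inputs the ReLU network acts as the matrix $W_2h(W_1)$, and $\|h(W_1)\|_F\le1$. So $\mathcal L\ge\tilde{\mathcal L}(W_2,h(W_1))$ near the given point.

At the given point, for $k\ne l$,
$$\partial\tilde{\mathcal L}/\partial B_{kl}=-2(A^\top ABG_x)_{kl}=\frac{2\bar\alpha}{r\sqrt n}>0 .$$
Nearby, erasing the nonnegative off-diagonal entries of $h(W_1)$ can therefore only lower $\tilde{\mathcal L}$. For diagonal $B$, Cauchy–Schwarz gives $\sum\|z_i\|\le1$. It thus suffices to show that $z^*$ is a local minimum among configurations with $\sum\|z_i\|=1$.

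*Step 2: the constraint.* Let $\bar z$ be the mean of such a configuration near $z^*$. Write the Gram matrix of the vectors $z_i-\bar z$ as $M^*+\Delta$, where $M^*=C/(nr)$ and $\Delta\mathbf 1=0$. Put $\zeta_i=\|z_i\|-1/n$. Since $\sum\zeta_i=0$,
$$\operatorname{tr}\Delta=\|\zeta\|^2-n\|\bar z\|^2.$$
Expanding the norm gives
$$\zeta_i=\tfrac n2\Delta_{ii}+\langle nz_i^*,\bar z\rangle+o(|\Delta_{ii}|+\|\bar z\|).$$
We have $\sum_i\langle nz_i^*,\bar z\rangle^2\le\frac nr\|\bar z\|^2$. Using $(x+y)^2\le3x^2+\frac32y^2$ and $r\ge2$, we obtain
$$\|\zeta\|^2\le\big(\tfrac34+o(1)\big)\big(n^2\|\Delta\|_d^2+n\|\bar z\|^2\big).$$
Hence $\operatorname{tr}\Delta\le n^2\|\Delta\|_d^2$ near $z^*$.

*Step 3: the loss.* The loss equals $F(M^*+\Delta)$, where $F$ is the function for the simplex in Theorem 2(a) with $\rho=0$. If $\operatorname{tr}\Delta\le0$, convexity gives $F(M^*+\Delta)\ge F(M^*)$.

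Otherwise $\operatorname{tr}\Delta=O(\|\Delta\|_F^2)$, so (8) holds up to an error $o(\|\Delta\|_F^2)$. The bracket in (8) is at least $2\|\Delta\|_F^2+n\|\Delta\|_d^2$. Taylor's formula then gives
$$F(M^*+\Delta)-F(M^*)\ge-\bar\alpha n^3\|\Delta\|_d^2+\frac{\bar\alpha}{8\tau}\big(2\|\Delta\|_F^2+n\|\Delta\|_d^2\big)-o(\|\Delta\|_F^2).$$
Since $1/(8\tau)\ge n^2$, this is nonnegative for small $\Delta$. ∎

## B Other Lemmas

**Lemma 3.** In the notation of A.1, suppose that $v^\top Q_fv\le\rho^2v^\top P_fv$ with $\rho<1$, and let $\kappa=\frac{1+\rho}{1-\rho}$. Then
$$\sum\alpha_{ij}\|D_{ij}v\|^2\le\tfrac12\kappa R^2\,v^\top G_fv.$$

*Proof.* We have $\|D_{ij}v\|\le\frac R2(|u_{ij}^\top v|+|u_i'^\top v|)$. Put $x=(v^\top P_fv)^{1/2}$ and $y=(v^\top Q_fv)^{1/2}$. By Minkowski's inequality, the sum is at most $\frac{R^2}4(x+y)^2$. Since $y\le\rho x$, we have $(x+y)^2\le\kappa(x^2-y^2)=2\kappa\,v^\top G_fv$. ∎

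**Lemma 4.** Every linear network in $\Theta$ satisfies $\operatorname{tr}\big[(W^\top W)^{1/L}\big]\le1$.

*Proof.* This is the standard Schatten bound. Horn's inequality for singular values (Horn and Johnson, 1991, §3.3) gives $\sum_k\sigma_k(W)^p\le\sum_k\prod_l\sigma_k(W_l)^p$ for all $p>0$. Take $p=2/L$. By AM–GM, the right side is at most $\frac1L\sum_l\|W_l\|_F^2=1$. ∎

**Lemma 5.** Consider a linear network with all widths equal to $r$. Suppose that at $M^*=r^{-L}I$ we have $G=\mu I$ with $\mu>0$, and
$$H[\Delta]>q\mu r^L\|\Delta\|_F^2$$
for all nonzero traceless symmetric $\Delta$. Then $W_l=I/\sqrt r$ is a local minimum with $\mathcal E>0$.

*Proof.* The function $\Phi(M)=\operatorname{tr}M^{1/L}$ is smooth near $M^*$. Put $\nu=L\mu r^{1-L}>0$. At $M^*$, the Lagrangian $F+\nu\Phi$ has zero gradient and Hessian form $H[\Delta]-q\mu r^L\|\Delta\|_F^2$. This form is positive definite on the tangent space $\{\operatorname{tr}\Delta=0\}$ of the constraint $\Phi=1$.

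By the second-order sufficient condition, $M^*$ is a local minimum of $F$ on $\{\Phi\le1\}$. By Lemma 4, the continuous map $\theta\mapsto W^\top W$ sends $\Theta$ into this set. Finally, $\mathcal E=\mu r^{1-L}>0$. ∎
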